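\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\PoA}{\mathrm{PoA}}

\title{A Short Proof of the Price of Anarchy Bound for Routing Electric Vehicles under Linear Latency and Quadratic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electric vehicles (EVs) compete for roads, charging stations, and energy at the same time. Etesami, Saad, Mandayam, and Poor modeled this competition as a game among $n$ EVs. Their main theorem assumes linear latencies with nonnegative coefficients, the pricing function $x^2$, and a cost of at least one unit per player. It bounds the price of anarchy by $3+12b_{\max}^2+4.5\sum_j g_j^2/n$, where $b_{\max}$ is the largest battery capacity and $g_j$ is the ground load at station $j$. In this paper, a short and self-contained proof is given of the stronger bound $3+6b_{\max}^2+1.5\sum_j g_j^2/n$ under the same assumptions. A single completed square handles traffic, queues, and energy together, and no auxiliary lemma is needed. Moreover, if every EV joins a station of finite service rate, and the network, ground loads, and battery limits are fixed, the same computation shows that the price of anarchy is $1+O(1/n)$.
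\end{abstract}

\section{Introduction}

An electric vehicle (EV) is both a road user and a mobile battery. By deciding where to drive, where to stop, and how much energy to buy or sell, its owner changes the delays and prices that other owners face. A grid operator can set the prices but cannot dictate these decisions, so it needs to know how much is lost when they are made selfishly. The standard measure of this loss is the \emph{price of anarchy} (PoA), which compares the worst equilibrium with the best centralized plan \cite{KP}.

Etesami, Saad, Mandayam, and Poor \cite{ESMP} introduced a game that includes all three decisions. Their main result \cite[Theorem 2]{ESMP} concerns linear latencies, quadratic pricing, and players who each incur at least one unit of cost. It states that
\begin{equation}\label{eq:old}
\PoA\le c+4.5\,\frac{\sum_j g_j^2}{n},
\end{equation}
where $n$ is the number of EVs and $g_j$ is the ground load at station $j$. The constant given there is $c=3+12b_{\max}^2$, with $b_{\max}$ the largest battery capacity. The difficulty, compared with ordinary routing games, is that EVs may discharge, so that both loads and payments can be negative.

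\medskip\noindent
{\bf Related Work:} Unweighted atomic congestion games with linear latencies have worst-case PoA $5/2$ \cite{AAE,CK}. The proofs let each player deviate to its socially optimal action and add up the equilibrium conditions. Bounding this sum by a linear combination of the two social costs is the \emph{smoothness} method, formalized in \cite{R}. Completing a square is also a familiar step for linear latencies; see, e.g., \cite{CSS} for nonatomic games. These results concern nonnegative loads and costs, so they do not contain \eqref{eq:old}.

The authors of \cite{ESMP} regarded smoothness as not directly applicable to their model, and argued as follows. They split the social cost into three parts and apply the Cauchy--Schwarz inequality to each. A first lemma controls the energy part, by bounding the norms of two load vectors through the discriminants of quadratic inequalities. The three estimates are then merged into an inequality with radicals in the unknown ratio, which a second lemma solves. A similar estimate appears in the later analysis of a mobility game in \cite{CM}. We know of no other proof of \eqref{eq:old}.

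Meanwhile, convergence of the PoA to one in large populations has been established for certain charging games without routing \cite{DMP,PPL}, and for atomic congestion games with polynomial costs and bounded individual demands \cite{WMRX}.

\medskip\noindent
{\bf Contributions and Organization:} We prove \eqref{eq:old}, with smaller constants and under the same assumptions, by a smoothness argument with an additive error. The observation that makes this work is that
\begin{equation}\label{eq:square}
2y(x-g)\le x(x-g)+y(y-g)+\frac{g^2}{4}\qquad\text{for all } x,y,g\in\mathbb{R},
\end{equation}
because the right side exceeds the left by $(x-y-g/2)^2$. This inequality needs no sign condition. Its terms $x(x-g)$ and $y(y-g)$ are exactly those from which the social cost is built, with $g=0$ for roads and queues. Hence the loads never have to be estimated, and no square root appears. Both lemmas of \cite{ESMP}, the Cauchy--Schwarz steps, and the merging step become unnecessary. From \cite{ESMP} we keep the choice of deviation, the expansion of the social cost, and the view of a queue as one more road.

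Section \ref{sec:model} describes the game, and Section \ref{sec:NE} recalls why it has an equilibrium. Section \ref{sec:PoA} contains the new proof and two by-products, and Section \ref{sec:conclusion} concludes. The appendix concerns only the by-products.

\section{System Model and Problem Formulation}\label{sec:model}

We use the model of \cite{ESMP}. A finite directed graph has road set $\mathcal{E}$, and a set $\mathcal{M}$ of $m$ charging stations is placed on its roads. Road $e$ has a latency function $c_e$. Station $j$ has a service rate $\sigma_j>0$, a pricing function $f_j$, and a ground load $g_j\in\mathbb{R}$.

There are $n$ EVs. The battery of EV $i$ starts at level $b_i\in[\underline{b}_i,\bar b_i]$, where $0<\underline{b}_i<\bar b_i$, and we put $b_{\max}:=\max_i\bar b_i$. An action $\ba_i=(P_i,q_i,l_i)$ of this EV consists of a path $P_i$ from its origin to its destination, a station $q_i$ on that path, and an amount of energy
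\[
l_i\in I_i:=[\underline{b}_i-b_i,\ \bar b_i-b_i],
\]
where a negative amount means discharging. Every EV is assumed to have at least one action. Note that $I_i$ contains $0$ and has length at most $b_{\max}$.

Given a profile $\ba=(\ba_1,\dots,\ba_n)$, let $n_r$ be the number of EVs that use the road or station $r\in\mathcal{E}\cup\mathcal{M}$. Let $L_j:=\sum_{i:\,q_i=j}l_i$ be the net demand at station $j$. The cost of EV $i$ is
\begin{equation}\label{eq:cost}
C_i(\ba)=\sum_{e\in P_i}c_e(n_e)+\frac{n_{q_i}}{\sigma_{q_i}}+\ln\frac{\bar b_i}{b_i+l_i}
+\Big[f_{q_i}(L_{q_i}-g_{q_i})-f_{q_i}(L_{q_i}-l_i-g_{q_i})\Big].
\end{equation}
The four terms represent travel time, waiting time, the risk of a low battery, and the energy payment. The \emph{social cost} is $C(\ba):=\sum_iC_i(\ba)$.

As in \cite{ESMP}, \emph{linear latency} means $c_e(x)=\alpha_ex+\beta_e$, where the congestion coefficient $\alpha_e$ and the road length $\beta_e$ are nonnegative. \emph{Quadratic pricing} means $f_j(x)=x^2$.

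\section{Existence of Pure Nash Equilibrium}\label{sec:NE}

\begin{definition}
A profile $\ba$ is a pure Nash equilibrium (NE) if $C_i(\ba)\le C_i(\ba_i',\ba_{-i})$ for every EV $i$ and each of its actions $\ba_i'$.
\end{definition}

The following result is \cite[Theorem 1]{ESMP}. We include it only to show that the PoA is well defined, and we use the same potential, which extends that of Rosenthal \cite{Ros}.

\begin{theorem}\label{thm:NE}
If the pricing functions are continuous, then a pure NE exists.
\end{theorem}

\begin{proof}
Let
\[
\Phi(\ba):=\sum_{e}\sum_{x=1}^{n_e}c_e(x)+\sum_j\Big[\sum_{x=1}^{n_j}\frac{x}{\sigma_j}+f_j(L_j-g_j)\Big]+\sum_i\ln\frac{\bar b_i}{b_i+l_i}.
\]
Deleting EV $i$ from the system lowers this expression by exactly $C_i(\ba)$. Thus $\Phi-C_i$ does not depend on $\ba_i$, and every minimizer of $\Phi$ is an NE. A minimizer exists because the profiles form finitely many compact boxes, on each of which $\Phi$ is continuous.
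\end{proof}

\section{Price of Anarchy}\label{sec:PoA}

\begin{definition}
Let $OPT:=\min_{\ba}C(\ba)$. When $OPT>0$, the price of anarchy is $\PoA:=\sup_{\ba\in\mathrm{NE}}C(\ba)/OPT$.
\end{definition}

From now on we write $B:=nb_{\max}^2$ and $G:=\sum_{j}g_j^2$.

\begin{theorem}\label{thm:poa}
Under linear latency and quadratic pricing, every NE $\ba$ satisfies
\[
C(\ba)\le 3\,OPT+6B+\tfrac32G.
\]
In particular, if each player incurs at least one unit of cost, or merely if $OPT\ge n$, then
\[
\PoA\le 3+6b_{\max}^2+1.5\,\frac{\sum_{j}g_j^2}{n}.
\]
\end{theorem}

\begin{proof}
Put $\alpha_j:=1/\sigma_j$ for each station $j$, and let $r$ range over all roads and stations. For any profile, define
\[
H:=\sum_i\Big(\sum_{e\in P_i}\beta_e+\ln\frac{\bar b_i}{b_i+l_i}\Big)\ge0,
\qquad
U:=\sum_r\alpha_rn_r^2+2\sum_jL_j(L_j-g_j).
\]
The payment in \eqref{eq:cost} equals $2l_i(L_{q_i}-g_{q_i})-l_i^2$. Hence $C=H+U-\sum_il_i^2$, and
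\begin{equation}\label{eq:UC}
U\le H+U\le C+B.
\end{equation}

Now let unstarred symbols refer to the NE $\ba$, and starred ones to an optimal profile $\ba^*$. Suppose that EV $i$ alone switches to $\ba_i^*$. Each $n_r$ grows by at most one. At the station $j=q_i^*$, the other EVs demand $L_j-u$, where $u=l_i$ if $q_i=j$ and $u=0$ otherwise. Since $l_i^*,u\in I_i$, the new payment of EV $i$ is
\[
2l_i^*(L_j-g_j)+(l_i^*-u)^2-u^2\le 2l_i^*(L_j-g_j)+b_{\max}^2.
\]
Adding the conditions $C_i(\ba)\le C_i(\ba_i^*,\ba_{-i})$ therefore gives
\begin{equation}\label{eq:nash}
C\le H^*+\sum_r\alpha_rn_r^*(n_r+1)+2\sum_jL_j^*(L_j-g_j)+B.
\end{equation}
Double this inequality, and apply \eqref{eq:square} with $(x,y,g)=(n_r,n_r^*,0)$ and $(L_j,L_j^*,g_j)$. Writing $W^*:=H^*+\sum_r\alpha_rn_r^*$, we get $2C\le U+U^*+2W^*+2B+G/2$. By \eqref{eq:UC} for both profiles,
\begin{equation}\label{eq:gap}
C\le C^*+2W^*+4B+G/2.
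\end{equation}
Finally, $n_r^*\le(n_r^*)^2$ and $2L_j^*(L_j^*-g_j)\ge-g_j^2/2$, so
\[
W^*\le H^*+U^*+G/2\le C^*+B+G/2.
\]
Substituting this into \eqref{eq:gap} proves the first claim. Dividing by $OPT\ge n$ proves the second.
\end{proof}

The bound of Theorem \ref{thm:poa} is term by term at most that of \eqref{eq:old}, so the theorem of \cite{ESMP} follows together with its explicit constant.\footnote{This also repairs a small slip, which affects only the value of $c$. In Lemma 2 of the arXiv version of \cite{ESMP}, take $b_{\max}=0.1$ and $\delta^2/n=0.04$. Then $x=3.5$ satisfies the hypothesis, whose right side is about $3.59$, but exceeds the asserted bound $3.48$.}

\begin{remark}\label{rem:virtual}
In \cite{ESMP}, an EV can be allowed to skip charging by adding virtual stations with $\sigma_j=\infty$ and $f_j=0$. Theorem \ref{thm:poa} covers this variant. In the proof, put $\alpha_j=0$ for the virtual stations, restrict the sums over $j$ to the actual stations, and restrict $\sum_il_i^2$ to the EVs that use actual stations.
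\end{remark}

The quantity $W^*$ is the total delay and battery risk that the EVs would incur from their optimal actions if each were alone in the network. In a fixed network it grows at most linearly in $n$, whereas the waiting cost grows quadratically. Thus \eqref{eq:gap} shows that equilibria are asymptotically optimal, which \eqref{eq:old} does not imply.

\begin{corollary}\label{cor:large}
Assume linear latency and quadratic pricing, with all service rates finite (so there are no virtual stations). Fix the network, latencies, stations, and ground loads, and suppose that all battery ranges $[\underline{b}_i,\bar b_i]$ lie in a fixed compact subset of $(0,\infty)$. Then $\PoA=1+O(1/n)$ as $n\to\infty$.
\end{corollary}

\begin{proof}
See Appendix \ref{app:large}.
\end{proof}

We chose \eqref{eq:square} for its simplicity. With slightly more arithmetic, \eqref{eq:nash} also yields the leading constant $5/2$ of ordinary congestion games.

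\begin{corollary}\label{cor:sharper}
Under linear latency and quadratic pricing, if $OPT\ge n$, then $\PoA\le\frac52+\frac92b_{\max}^2+\frac{15}{11}\,G/n$.
\end{corollary}

\begin{proof}
See Appendix \ref{app:sharper}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For linear latency and quadratic pricing, we have derived the PoA bound of \cite{ESMP} by adding the equilibrium conditions and completing one square. Discharging and ground loads contribute only additive errors to an otherwise standard smoothness argument. The shorter proof also improves the constants.

\medskip\noindent
{\bf Discussion and Future Directions:} We have not revisited the results of \cite{ESMP} on the price of stability, load balancing, random ground loads, or prospect theory. Two questions about the PoA remain.
\begin{itemize}
\item What are the best coefficients of $b_{\max}^2$ and $G/n$? We do not claim that ours are optimal.
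\item Is there an equally simple substitute for \eqref{eq:square} for other convex pricing functions?
\end{itemize}

\appendix
\section{Appendix}

\subsection{Proof of Corollary \ref{cor:large}}\label{app:large}

Let $b_{\min}:=\min_i\underline{b}_i$ and $w:=\sum_ec_e(1)+\max_j\sigma_j^{-1}+\ln(b_{\max}/b_{\min})$, so that $W^*\le nw$. Put $\sigma:=\sum_j\sigma_j$. Since $\sum_jn_j^*=n$, the Cauchy--Schwarz inequality gives $\sum_j(n_j^*)^2/\sigma_j\ge n^2/\sigma$. By \eqref{eq:UC},
\[
OPT\ge U^*-B\ge n^2/\sigma-G/2-B.
\]
The right side is positive for large $n$, and then \eqref{eq:gap} gives
\[
1\le\PoA\le1+\frac{2nw+4nb_{\max}^2+G/2}{n^2/\sigma-nb_{\max}^2-G/2}.
\]
Since $\sigma$ and $G$ are fixed and $w$ and $b_{\max}$ are bounded, the last fraction is $O(1/n)$. \qed

\subsection{Proof of Corollary \ref{cor:sharper}}\label{app:sharper}

We replace \eqref{eq:square} by the two inequalities
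\begin{align*}
3y(x+1)&\le x^2+5y^2 &&\text{for integers } x,y\ge0,\\
3y(x-g)&\le x(x-g)+5y(y-g)+\tfrac{15}{11}g^2 &&\text{for real } x,y,g.
\end{align*}
The first is due to \cite{CK}. Its right side minus its left is $\frac14(2x-3y)^2+\frac14y(11y-12)$, which is an integer no smaller than $-\frac14$, and so is nonnegative. For the second, the difference is $\frac14(2x-3y-g)^2+\frac1{44}(11y-7g)^2$.

Tripling \eqref{eq:nash}, applying these inequalities, and using \eqref{eq:UC} with $H^*\ge0$, we obtain
\[
3C\le U+5(H^*+U^*)+3B+\tfrac{30}{11}G\le C+5C^*+9B+\tfrac{30}{11}G.
\]
Thus $C\le\frac52C^*+\frac92B+\frac{15}{11}G$, and division by $C^*=OPT\ge n$ completes the proof. \qed

\end{document}
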